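# Cumulative distribution networks are complete for marginal independence, and hard to sample

Claude

*Autonomous unpublished manuscript*

## Abstract

A cumulative distribution network (CDN) writes a joint cumulative distribution function (CDF) as a product of local functions. Its variables obey the marginal independences of a bidirected graph together with further constraints, so CDNs have been regarded as a restricted family of bidirected models. We show that the restriction disappears when each observed variable is read off from its own block of CDN variables. A strictly positive distribution on finite spaces obeys the marginal independences of a graph if and only if it arises in this way from a CDN with one function per vertex and one per edge. The representation is exact and the blocks have polynomial size. The corresponding statement fails for CDNs whose functions are themselves CDFs, and for latent variable models of any size. As an application, we show that drawing one approximate sample from a CDN is #P-hard, and is NP-hard when the functions are given as tables, although the CDF can be evaluated exactly in polynomial time.

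## 1 Introduction

Bayesian networks and Markov random fields rest on factorization theorems. By the Hammersley–Clifford theorem, for instance, a positive distribution has the independences of an undirected graph exactly when its density is a product of local functions [16]. Bidirected graphs, in which a missing edge means *marginal* independence, have lacked a comparable local description. The complete parameterization of Drton and Richardson [8] has a parameter for every connected set of vertices. Models with independent latent causes are local, but they satisfy Bell-type inequalities that the graph does not imply [10].

Huang and Frey [11, 12] proposed to factorize the CDF, and showed that the resulting CDNs have the independences of a bidirected graph. They also gave a sufficient condition for a product to be a valid CDF, which amounts to requiring every factor to be a CDF. Later work has mostly adopted this condition [1, 20, 21], under which a CDN is a latent variable model [1, 17]. With or without it, a CDN satisfies additional "min-independence" equations [21]. Silva [20] asked for a better understanding of what products of this kind can represent.

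We determine the answer for the general definition of [11], which requires only the *product* to be a CDF, when each observed variable may be a function of several CDN variables. The answer is every positive distribution that the graph permits. This is a Hammersley–Clifford theorem for bidirected graphs, up to local decoding. We also show that this generality has a computational price. A product of tabulated CDFs is easy to sample, whereas sampling a general CDN is intractable.

The proof has two steps. One writes the target distribution as a network with signed weights. This step is short, and follows the spirit of results that reproduce no-signalling correlations by negative probabilities [2], recently extended to tree-structured networks [4]. The main step removes the signs, by turning any signed network with positive output into a true probability distribution with a factorized CDF. It borrows from cryptography the idea of hiding a bit in additive shares [5, 13].

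Isolated examples of CDNs that are not latent variable models are implicit in work on the local lemma. Shearer's distribution [19] has a factorized CDF, and on the 4-cycle it cannot always be generated by independent variables [14]. The computational strength of signed models was studied in [3], and one of our hardness proofs adapts an argument for shallow quantum circuits [9, 22]. Finding a sampler that matches a short list of moments is known to be NP-hard [15]. In our setting the entire CDF is available.

### 1.1 Example: a distribution beyond latent variables

Let $X_1,X_2,X_4,X_5$ be independent fair bits and put
$$D=X_2\oplus X_4\oplus X_1X_5 .$$
Let $X_3$ be $D$, flipped independently with probability $\delta$, and call the joint law $P_\delta$. Given $X_3$, the other variables form a noisy version of the box of Popescu and Rohrlich [18].

If any one of $X_2,X_3,X_4$ is omitted, the remaining variables are independent. Two nonempty, disjoint, non-adjacent sets of vertices of the path $1-2-3-4-5$ cannot cover all of $2,3,4$. Hence $P_\delta$ has every marginal independence of this path.

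We will use the following form of the CHSH inequality [6]:

$(*)$ *If $(X_1,X_2)$ is independent of $(X_4,X_5)$, and $X_1,X_5$ are fair, then $D$ takes each value with probability at least $1/4$.*

To see this, write $X_2$ as a random function of $X_1$, and $X_4$ as an independent random function of $X_5$. For fixed functions, the four values of $D$ sum to $1$ modulo $2$, so both values occur.

Now suppose that every vertex and edge of the path has an independent latent variable, and that $X_v$ is a function of those at $v$. Conditioning on the latent variables at vertex $3$ fixes $X_3$, and the hypotheses of $(*)$ then hold. Thus $\delta\ge1/4$, however large the latent spaces are. We will see that CDNs reach every $\delta\in(0,1)$.

## 2 Cumulative distribution networks on blocks

Let $G=(V,E)$ be a graph with $n$ vertices, and let $(X_v)_{v\in V}$ be finite-valued variables with law $P$. We call $P$ *Markov for $G$* if $X_U\perp\!\!\!\perp X_{U'}$ whenever $U,U'$ are disjoint and no edge joins them.

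As in [11], a CDN is a family of non-negative local functions whose product is a CDF. All our CDNs have binary variables.

**Definition.** *A CDN representation of $P$ on $G$ consists of a finite block $Y_v$ of binary variables and a map $f_v$ for each vertex, such that $(f_v(Y_v))_{v\in V}$ has law $P$ and*
$$\Pr\{Y\le y\}=\prod_{v\in V}\phi_v(y_v)\prod_{uv\in E}\phi_{uv}(y_u,y_v) \tag{1}$$
*for some non-negative functions $\phi_v,\phi_{uv}$.*

Two known facts are relevant.

**Marginal independence.** A distribution with a CDN representation on $G$ is Markov for $G$, by the argument of [11]. Setting all variables outside the blocks of $U\cup U'$ to $1$ in (1) gives the CDF of $(Y_U,Y_{U'})$. If no edge joins $U$ and $U'$, this is a function of $y_U$ times a function of $y_{U'}$. So $Y_U$ and $Y_{U'}$ are independent, and so are their decoded values.

**Products of CDFs.** If every factor in (1) is a CDF, draw an independent vector from each factor. Their coordinatewise maximum has CDF (1) [17]. Such a CDN is therefore a latent variable model, and it cannot represent $P_\delta$ for $\delta<1/4$.

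## 3 Simulating signed networks by CDNs

For a vector or matrix, $\|\cdot\|$ denotes the sum of the absolute values of its entries. Let $e_0,\dots,e_R$ be the standard basis of $\mathbb R^{R+1}$, and put
$$\tau=e_0e_0^{\mathsf T},\qquad J=\sum_{r=1}^R e_re_r^{\mathsf T}.$$

**Definition.** *A signed network of width $R$ is a loopless multigraph with $N\ge 1$ edges, called wires, and a real table $W_c$ at each node $c$. The table takes one label in $\{0,\dots,R\}$ for each wire at $c$, and satisfies $W_c(0,\dots,0)=1$.*

Given an $(R+1)\times(R+1)$ matrix $M_m$ for each wire $m$, define the contraction
$$\langle (M_m)_m\rangle=\sum_{i}\prod_c W_c(i_c)\prod_m M_m(i_m,i'_m). \tag{2}$$
The sum runs over labellings of the two ends of every wire. Here $i_m,i_m'$ are the labels at the ends of $m$, and $i_c$ lists the labels at node $c$. The contraction is multilinear, and
$$|\langle (M_m)_m\rangle|\le \omega\prod_m\|M_m\|,\qquad \omega=\prod_c\max|W_c|\ \ge 1. \tag{3}$$

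The *output* of the network is the function on $\{0,1\}^N$ given by
$$P_W(z)=2^{-N}\big\langle(\tau+(-1)^{z_m}J)_m\big\rangle
=2^{-N}\sum_{i}\prod_cW_c(i_c)\prod_{m:\,i_m\ne0}(-1)^{z_m}. \tag{4}$$
In the last sum both ends of each wire have the same label. The values of $P_W$ add up to $\langle(\tau)_m\rangle=1$, but they may be negative.

We say that the network has *margin* $\nu>0$ if $P_W(z)\ge\nu2^{-N}$ for all $z$. Since $\tau$ is the average of $\tau+J$ and $\tau-J$, this implies
$$\langle(M_m)_m\rangle\ge\nu\quad\text{whenever every }M_m\in\{\tau,\ \tau+J,\ \tau-J\}. \tag{5}$$

We will replace each wire by a block of binary variables and attach a matrix to each outcome of the block. For the CDF to factorize, we need all *cumulative sums* of these matrices to have rank at most one. To reproduce (4), we need typical outcomes to have matrices proportional to $\tau\pm J$, which have full rank. The next lemma meets both requirements. Its idea is that a rare outcome can contribute to very many cumulative sums, so a negligible amount of probability can cancel the unwanted rank in all of them.

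We identify an outcome of a block $B$ with its set $Z\subseteq B$ of zero coordinates.

**Lemma (Switch).** *For every integer $d\ge1$ and every $\eta\in(0,\frac12]$ there are a set $B$ of size $O_d(\log(1/\eta))$, a map $f:2^B\to\{0,1\}$ and a number $\gamma\in[1-\eta,1]$ with the following property. For every matrix*
$$S=\sum_{r=1}^d a_rb_r^{\mathsf T},\qquad \|a_r\|,\|b_r\|\le2,$$
*there are matrices $K(Z)$, $Z\subseteq B$, such that:*

1. *For every $A\subseteq B$, the sum $\sum_{Z\supseteq A}K(Z)$ equals $h(A)\,g(A)g'(A)^{\mathsf T}$ for a scalar $h(A)\ge0$ and vectors $g(A),g'(A)$.*
2. *For $z\in\{0,1\}$, we have $\sum_{f(Z)=z}K(Z)=\frac12\big(\tau+(-1)^z\gamma S\big)$.*
3. *Every nonzero $K(Z)$ is a positive multiple of $\tau+(-1)^{f(Z)}S$, or of a matrix within distance $\eta$ of $\tau$.*

*For fixed $d$ and rational data, $f,h,g,g'$ can be evaluated exactly in polynomial time.*

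*Proof.* Fix a prime $p\ge2d$. Call the pairs $s=(r,\sigma)\in\{1,\dots,d\}\times\{\pm1\}$ *types*, and assign them distinct slopes in the plane $\mathbb F_p^2$. Put $\varepsilon=\eta/5$, and let $k$ be the least positive integer for which
$$\rho:=d\,\varepsilon^{-2}p^{-k}\le\eta/2 .$$
The set $B$ is the disjoint union of $k$ *cells*, each a copy of $\{0,1\}\times\mathbb F_p^2$. We use two kinds of subsets.

- A *regular* set contains exactly one element $(z_j,x_j)$ of each cell $j$.
- An *exceptional* set of type $s$ meets each cell $j$ in a set $\{z_j\}\times\ell_j$, where $\ell_j$ is a line with the slope assigned to $s$.

In both cases the *sign bit* of the set is $f(Z)=z_1\oplus\dots\oplus z_k$. For all other sets put $f(Z)=0$ and $K(Z)=0$.

For $s=(r,\sigma)$ define the rank-one matrix
$$T_s(z)=\big(e_0-(-1)^z\sigma\varepsilon a_r\big)\big(e_0+\sigma\varepsilon b_r\big)^{\mathsf T}.$$
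Expanding the product gives
$$\sum_sT_s(z)=2d\,\tau-2\varepsilon^2(-1)^zS,\qquad
\frac{T_s(0)+T_s(1)}2=e_0\big(e_0+\sigma\varepsilon b_r\big)^{\mathsf T}. \tag{6}$$
Let $\alpha=(2p^2)^{-k}/(1+\rho)$. For a set with sign bit $z$, put
$$K(Z)=\begin{cases}\alpha\big(\tau+(-1)^zS\big)&\text{if $Z$ is regular},\\[4pt]
\dfrac{\alpha}{2\varepsilon^2}\,T_s(z)&\text{if $Z$ is exceptional of type $s$}.\end{cases}$$

Property 3 holds because $\|T_s(z)-\tau\|\le(1+2\varepsilon)^2-1\le\eta$.

For each sign bit there are $(2p^2)^k/2$ regular sets, and $(2p)^k/2$ exceptional sets of each type. By (6),
$$\sum_{f(Z)=z}K(Z)=\frac{\tau+(-1)^zS+\rho\tau-p^{-k}(-1)^zS}{2(1+\rho)} .$$
This is property 2, with $\gamma=(1-p^{-k})/(1+\rho)\ge1-2\rho\ge1-\eta$. Note that $\gamma$ does not depend on $S$.

For property 1, write $\Gamma(A)=\sum_{Z\supseteq A}K(Z)$, and let $t$ be the number of cells that $A$ does not meet.

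*Case 1: $A$ has at most one element in each cell.* Then $A$ lies in $(2p^2)^t$ regular sets. One line of each slope passes through a given point, so $A$ also lies in $(2p)^t$ exceptional sets of each type.

If $t\ge1$, the bit $z_j$ of a missed cell is free. The two sign bits therefore occur equally often within each of these families, and by (6) the terms in $S$ cancel. If $t=0$, all these sets have the same sign bit, and by (6) the exceptional sets cancel the term in $S$ of the single regular set. In both situations,
$$\Gamma(A)=\alpha\big((2p^2)^t+d\varepsilon^{-2}(2p)^t\big)\,e_0e_0^{\mathsf T}.$$

*Case 2: $A$ has at least two elements in some cell.* No regular set contains $A$. If no exceptional set does, then $\Gamma(A)=0$. Otherwise, since two points determine a line, all exceptional sets containing $A$ have the same type $s=(r,\sigma)$. They also agree on every cell that $A$ meets.

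If $t=0$, there is just one such set, and $\Gamma(A)=\frac{\alpha}{2\varepsilon^2}T_s(z)$ for its sign bit $z$. If $t\ge1$, the two sign bits occur equally often, and (6) gives
$$\Gamma(A)=\frac{\alpha}{2\varepsilon^2}(2p)^t\,e_0\big(e_0+\sigma\varepsilon b_r\big)^{\mathsf T}.$$

Each of these expressions has the required form and can be computed in polynomial time. $\square$

Now place a switch on every wire of a signed network, and define a function of the block outcomes by
$$Q\big((Z_m)_m\big)=\big\langle(K(Z_m))_m\big\rangle. \tag{7}$$

**Lemma (Factorization).** *If $Q\ge0$, then $Q$ is the law of a CDN with one function for each block and one for each node. The function of a node involves only the blocks of its wires. The bits $z_m=f(Z_m)$ have law*
$$2^{-N}\big\langle(\tau+(-1)^{z_m}\gamma S)_m\big\rangle. \tag{8}$$

*Proof.* Multilinearity and property 2 give (8), and summing over $z$ shows that $Q$ has total mass $1$.

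If $y$ has zero sets $(A_m)_m$, then $Y\le y$ means that $Z_m\supseteq A_m$ for all $m$. By multilinearity and property 1,
$$\Pr\{Y\le y\}=\prod_mh(A_m)\ \prod_c\Big(\sum_{i_c}W_c(i_c)\prod_{m\text{ at }c}g_{m,c}(i_{c,m})\Big).$$
Here $i_{c,m}$ is the label of $m$ at $c$, and $g_{m,c}$ is $g(A_m)$ or $g'(A_m)$, according to which end of $m$ lies at $c$. The product is non-negative, so we may replace each factor by its absolute value. $\square$

**Theorem (Simulation).** *Let a signed network of width $R$ have margin $\nu>0$. Then there is a CDN of the above form, with blocks of size $O_R(N+\log(\omega/\nu))$, whose decoded bits have law exactly $P_W$. For fixed $R$ and rational tables, its functions can be evaluated exactly in time polynomial in the size of the network and $\log(1/\nu)$.*

*Proof.* Let $\eta$ be the largest power of $\frac12$ with
$$\eta\le\frac{\nu}{2RN\omega(R+2)^N}.$$
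Since $\nu\le1$, we have $2R\eta\le1$. Apply the switch lemma with $d=R$ to
$$S=J/\gamma=\sum_{r=1}^R(e_r/\gamma)\,e_r^{\mathsf T}.$$
This is allowed because $\gamma\ge\frac12$ and $\gamma$ does not depend on $S$. Then (8) equals $P_W$, and it remains to check that $Q\ge0$.

We have $\|S-J\|\le2R\eta$. By property 3, each nonzero $K(Z_m)$ is a positive multiple of a matrix $M_m$ within $2R\eta$ of some $M_m^\circ\in\{\tau,\tau\pm J\}$. All the matrices $M_m,M_m^\circ$ have norm at most $R+2$. Changing one wire at a time and using (3) and (5), we obtain
$$\langle(M_m)_m\rangle\ \ge\ \nu-N\cdot2R\eta\cdot\omega(R+2)^{N-1}\ >\ 0. \qquad\square$$

## 4 Completeness of CDNs for bidirected graphs

**Theorem (Completeness).** *Let $P$ be a strictly positive distribution of $n$ finite-valued variables, with smallest probability $\mu$. Then $P$ is Markov for $G$ if and only if it has a CDN representation on $G$. The blocks can be taken of size polynomial in $n$ and $\log(1/\mu)$.*

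*Proof.* Section 2 shows that a representable distribution is Markov. For the converse, suppose first that the variables are binary and that $G$ has no isolated vertex.

Put $\hat P(U)=\mathbb E\prod_{v\in U}(-1)^{X_v}$. Fourier inversion and the Markov property give
$$P(x)=2^{-n}\sum_{U\subseteq V}\hat P(U)\prod_{v\in U}(-1)^{x_v},\qquad
\hat P(U)=\prod_{C}\hat P(C), \tag{9}$$
where $C$ runs over the connected components of $G[U]$. This is the Fourier form of the factorization over connected sets in [8].

*The network.* We build a signed network of width $2$ with a node for each vertex and each edge of $G$. Whenever $v$ is an endpoint of $e$, join nodes $v$ and $e$ by a *cable* of $n$ wires indexed by $V$. We say that this cable belongs to $v$.

A cable *carries* $\emptyset$ if all its labels are $0$. A cable of $v$ carries a connected set $C\ni v$ if its wire $u$ has label $1$ for $u\in C$ and label $2$ for $u\notin C$. Each table vanishes unless every cable at its node carries a set. Fix an order on $V$, and define the remaining entries as follows.

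- The table of a vertex $v$ requires all its cables to carry the same set $C_v$. Its value is then $\hat P(C_v)$ if $v$ is the least element of $C_v$, and $1$ otherwise.
- The table of an edge $uv$ is $1$ if $C_u=C_v$, or if $C_v=\emptyset$ and $v\notin C_u$, or if $C_u=\emptyset$ and $u\notin C_v$. Otherwise it is $0$.

*Its output.* Take a labelling that meets all these requirements, and let $U=\{v:C_v\ne\emptyset\}$. Let $v\in U$, and let $C$ be its component in $G[U]$. Adjacent vertices of $U$ have the same set, and each lies in its own set, so $C\subseteq C_v$.

Suppose the inclusion were strict. As $C_v$ is connected, there would be an edge $uu'$ with $u\in C$ and $u'\in C_v\setminus C$. Then $u'\notin U$, so $C_{u'}=\emptyset$ while $u'\in C_u$, which the table of $uu'$ forbids. Hence $C_v=C$.

Conversely, for any $U\subseteq V$, giving each vertex of $U$ its component and every other vertex $\emptyset$ meets all the requirements. By (9), this labelling has weight $\hat P(U)$. Its nonzero wires are exactly those that belong to vertices of $U$.

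Let $x_v(z)$ be the parity of the bits $z_m$ over the wires belonging to $v$. Equations (4) and (9) give
$$P_W(z)=2^{\,n-N}P(x(z)).$$
So the network has margin $\mu$. Every $x$ has $2^{N-n}$ preimages, so $x(z)$ has law $P$. Moreover $\omega=1$ and $N\le n^3$.

*The CDN.* Apply the simulation theorem, and let $Y_v$ be the union of the blocks of the wires belonging to $v$. The functions of these blocks and of node $v$ involve only $Y_v$. The function of node $uv$ involves only $Y_u$ and $Y_v$. Since $x_v(z)$ is a function of $Y_v$, we have a representation (1), with blocks of size $O(n^2(n^3+\log(1/\mu)))$.

*The general case.* Let $q$ be the largest number of states, and put $b=\max(2,\lceil\log_2q\rceil)$. Choose a map from $\{0,1\}^b$ onto the states of each $X_v$. Given $X$, replace each $X_v$ independently by a uniformly random preimage.

Join two of the resulting $bn$ bits if they come from equal or adjacent vertices. This graph has no isolated vertex. The law of the bits is Markov for it, and has smallest probability at least $\mu2^{-bn}$. Apply the binary case and merge the $b$ blocks of each original vertex. Since $q\le1/\mu$, the blocks have the stated size. $\square$

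In particular, functions on edges suffice even when $G$ has large cliques. A Markov distribution with zeros can be approximated within any total variation distance $\xi\in(0,1)$: first replace each $X_v$, independently with probability $\xi/n$, by a uniformly random state.

The next result shows that positivity cannot be dropped, and that the blocks must grow polynomially with both $\log(1/\mu)$ and $n$.

**Theorem (Limits of representation).**

1. *If $P_\delta$ has a CDN representation on the path with $L$ variables in block $3$, then $\delta\ge2^{-(L+2)^2}$. In particular, $P_0$ has no representation.*
2. *If every positive distribution on $\{0,1\}^n$ has a representation on the complete graph with blocks of size at most $L$, then $L\ge(n-1)/2-\log_2n$.*

*Proof.* For the first part, let $y$ satisfy $\Pr\{Y_3\le y\}>0$. By (1), conditioning on $Y_3\le y$ makes $(Y_1,Y_2)$ independent of $(Y_4,Y_5)$. The bits $X_1,X_5$ remain fair, since each is independent of $Y_3$. By $(*)$,
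$$\tfrac14\Pr\{Y_3=y\}\le\Pr\{Y_3\le y,\ D\ne f_3(y)\}
\le\Pr\{Y_3=y,\ D\ne X_3\}+\Pr\{Y_3\le y,\ Y_3\ne y\}.$$
The inequality between the outer terms is trivial for all other $y$.

Let $m_j$ be the probability that $Y_3$ has at most $j$ ones. Summing over all $y$ with exactly $j$ ones gives
$$m_j-m_{j-1}\le4\delta+2^{L+2}m_{j-1}.$$
Thus $m_j\le4\delta+2^{L+3}m_{j-1}$, with $m_{-1}=0$. It follows that
$$1=m_L\le8\delta\,2^{L(L+3)}\le\delta\,2^{(L+2)^2}.$$

For the second part, there are finitely many choices of block sizes and decoders. For each choice, $P$ is a polynomial function of at most $n^24^L$ table entries. The images have measure zero in the simplex unless $n^24^L\ge2^n-1$. $\square$

## 5 Application: the complexity of sampling from a CDN

A *sampler* is a polynomial-time randomized algorithm that receives a CDN, promised to be valid, and outputs an assignment to its variables. It is *approximate* if its output law is within total variation distance $1/3$ of the law of the CDN. It is *support-preserving* if the two laws have the same support. Any sampler that is accurate up to a multiplicative factor is support-preserving. For products of tabulated CDFs, the maximum construction of Section 2 gives a sampler with both properties.

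**Theorem (Hardness of sampling).** *Consider CDNs on binary variables in which each variable appears in at most three functions.*

1. *If there is an approximate sampler for functions given by circuits that compute their exact rational values, then $\mathsf{P}^{\#\mathsf P}=\mathsf{BPP}$.*
2. *If there is an approximate sampler for functions given by tables, then $\mathsf{NP}=\mathsf{RP}$.*
3. *There is a constant $k_0$ such that, if there is a support-preserving sampler for tables with at most $k_0$ arguments, then the polynomial hierarchy collapses to $\Sigma_2^p$.*

We use three published results.

- Counting the perfect matchings of a 3-regular graph is #P-hard [7]. The count multiplies over components, so we may assume the graph is connected.
- If a polynomial-time randomized algorithm distinguishes unsatisfiable circuits from circuits with exactly one satisfying assignment, then $\mathsf{NP}=\mathsf{RP}$ [24].
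- The polynomial hierarchy is contained in $\mathsf P^{\#\mathsf P}$ [23].

*Proof.* We first note that an approximate sampler can estimate the mean of any efficiently computable $\pm1$ statistic to within $1/10$. Run it on the disjoint union of $10^4$ copies of the CDN, and average the statistic over the copies. By Chebyshev's inequality this succeeds with probability at least $0.99-\frac13>0.65$. The median of repeated runs has exponentially small failure probability. Below, the statistic is $(-1)^{|z|}$, where $|z|$ is the sum of the decoded bits.

**Part 1.** Let $H$ be a connected 3-regular graph with $N$ edges and $\pi$ perfect matchings. Given an integer $t$ and a rational $\lambda$, make $H$ a signed network of width $3$. At every node but one, the table is $1$ on $(0,0,0)$, on $(3,3,3)$ and on the three permutations of $(1,2,2)$, and is $0$ elsewhere. At the remaining node, use the values $1$, $-\lambda t$ and $\lambda$ on these three kinds of pattern.

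Since $H$ is connected, the only labellings that contribute to (4) are the all-$0$ labelling, the all-$3$ labelling, and one labelling for each perfect matching. Therefore
$$P_W(z)=2^{-N}\big(1+\lambda(\pi-t)(-1)^{|z|}\big). \tag{10}$$

Suppose we know that $|\pi-t|\le u$, and take $\lambda=1/(2u)$. The network has margin $\frac12$. The simulation theorem gives, in polynomial time, a valid CDN in which $(-1)^{|z|}$ has mean $(\pi-t)/(2u)$. Estimating this mean determines $\pi$ to within $u/5$. Since $\pi$ is an integer, rounding to the nearest integer at most doubles the error. We obtain a new integer $t$ with $|\pi-t|\le u/2$.

Starting from $t=0$ and $u=2^N$, we find $\pi$ with high probability after $N+1$ rounds.

**Part 2.** The simulation theorem uses an exponentially small $\eta$, so its blocks are too large for tables. We construct a network that tolerates inverse-polynomial $\eta$.

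Take a circuit with $s\in\{0,1\}$ satisfying assignments, and discard everything that does not feed the output. With nodes for the inputs, the gates, the fan-outs and the output, it becomes a connected graph $H$ with $L\ge2$ nodes of degree at most $3$. Each node allows at most eight Boolean patterns on its edges, and the output node allows only "true". Consistent choices of patterns correspond bijectively to satisfying assignments.

Stack $L$ copies of $H$, called *layers*, and join consecutive copies of each node by a wire. The width is $8$, and each node has at most nine *states*. In the off state all its labels are $0$. Every other state is an allowed pattern, written with labels $1,2$ on the wires within the layer, and as a code in $\{1,\dots,8\}$ on the wires to adjacent layers.

The tables are $1$ on states and $0$ elsewhere, except that one node gives weight $\frac12$ to all its states other than off. If the network has $N$ wires, then
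$$P_W(z)=2^{-N}\big(1+\tfrac s2(-1)^{|z|}\big),$$
so it has margin $\frac12$.

We claim that, for any set $\Omega$ of wires, at most $2\cdot81^{|\Omega|}$ assignments of states agree across all wires outside $\Omega$. If $|\Omega|<L$, some layer contains no wire of $\Omega$. That layer is entirely off or encodes the satisfying assignment, so it has at most two possibilities. If $|\Omega|\ge L$, the first layer has at most $9^L\le9^{|\Omega|}$ possibilities. Moving away from the chosen layer, each node must copy the state of its predecessor unless the wire between them is in $\Omega$. This leaves at most $9^{|\Omega|}$ further choices, which proves the claim.

Place on each wire the switch with $S=J$ and $\eta=1/(500N)$. Each nonzero $K(Z_m)$ is a positive multiple of $M_m^\circ+\Delta_m$, where $M_m^\circ\in\{\tau,\tau\pm J\}$ and $\|\Delta_m\|\le\eta$. Expand the contraction according to the set $\Omega$ of wires on which $\Delta_m$ is used. The matrices $M_m^\circ$ are diagonal with entries in $\{0,\pm1\}$. Hence (5) and the claim give
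$$\big\langle(M_m^\circ+\Delta_m)_m\big\rangle
\ \ge\ \tfrac12-\sum_{\Omega\ne\emptyset}2(81\eta)^{|\Omega|}
\ \ge\ \tfrac12-2\big(e^{0.162}-1\big)\ >\ 0 .$$

The factorization lemma now gives a valid CDN. Each function involves at most five blocks of size $O(\log N)$, so all the tables can be written down in polynomial time. By (8), the mean of $(-1)^{|z|}$ is $\gamma^Ns/2$, and $\gamma^N\ge0.998$. An approximate sampler therefore determines $s$.

**Part 3.** Here we obtain positivity from positive semidefinite operators, which allows $\eta$ to be constant. Take $H$ and $t$ as in Part 1, with $\lambda=1$. Let $\psi_c\in(\mathbb R^3)^{\otimes3}$ be the table of node $c$ restricted to the labels $1,2,3$.

Fix a basis $\Lambda_0=\mathrm{Id},\Lambda_1,\dots,\Lambda_8$ of the Hermitian $3\times3$ matrices, with Gaussian integer entries. Define a new network of width $8$ on $H$ by the rational tables
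$$W_c(i,j,l)=\frac{\psi_c^{\mathsf T}(\Lambda_i\otimes\Lambda_j\otimes\Lambda_l)\,\psi_c}{\psi_c^{\mathsf T}\psi_c}.$$
The map $M\mapsto\widetilde M=\sum_{i,j}M(i,j)\,\Lambda_i\otimes\Lambda_j$ is a linear bijection from the real $9\times9$ matrices onto the Hermitian operators on $\mathbb C^3\otimes\mathbb C^3$. It sends $\tau$ to the identity.

Let $\Psi$ be the unit vector proportional to $\bigotimes_c\psi_c$, with one tensor factor for each end of each wire. Expanding in the basis gives
$$\langle(M_m)_m\rangle=\Psi^{\mathsf T}\Big(\bigotimes_m\widetilde M_m\Big)\Psi .$$
This is non-negative whenever every $\widetilde M_m$ is positive semidefinite.

Let $\Pi$ be the orthogonal projection onto the line spanned by $\sum_{i=1}^3e_i\otimes e_i$. Choose the rational matrix $S$ with $\widetilde S=2\Pi-\mathrm{Id}$. This fixed matrix has the form required by the switch lemma for some constant $d$. The matrices $\tau\pm S$ correspond to $2\Pi$ and $2(\mathrm{Id}-\Pi)$. For a small constant $\eta$, every matrix within $\eta$ of $\tau$ also corresponds to a positive semidefinite operator. Thus $Q\ge0$, and we obtain a CDN whose functions have a bounded number of arguments.

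Fix an outcome in which every block is a regular set with sign bit $0$. Its probability is a positive multiple of $\Psi^{\mathsf T}\Pi^{\otimes N}\Psi$. This in turn is a positive multiple of the squared contraction of the tensors $\psi_c$ along the edges of $H$, which is $(\pi-t)^2$.

A support-preserving sampler can therefore produce this outcome exactly when $\pi\ne t$. Its random bits are then an $\mathsf{NP}$ witness for $\pi\ne t$. A $\Sigma_2^p$ machine can guess the answers to all matching-count queries of a polynomial-time computation and verify them. Hence $\mathsf P^{\#\mathsf P}\subseteq\Sigma_2^p$, and [23] gives the collapse. $\square$

Part 1 also applies without reference to graphs. Sampling from a distribution on $\{0,1\}^n$ is #P-hard even when its CDF is given exactly by a polynomial-size circuit.

## 6 Discussion and future work

The requirement that each local function be a CDF was introduced as a convenient way to ensure validity. Our results show that it changes the nature of the model. With it, CDNs are latent variable models: they obey Bell inequalities and can be sampled factor by factor. Without it, they represent every positive bidirected model after local decoding, and sampling is intractable. The min-independence equations still hold for the block variables, but they leave no constraint on positive decoded distributions.

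The completeness theorem concerns expressive power and does not make arbitrary models compact. Its blocks have polynomial size, but the functions on them may need exponentially many parameters, as the dimension of the bidirected model requires. When the target has a small signed network with positive margin, the simulation theorem gives a CDN whose description is polynomial in the size of the network and the logarithm of the inverse margin.

Several questions remain open. For functions with a bounded number of arguments we have ruled out only support-preserving samplers, and we do not know whether approximate sampling is hard in that case. We also do not know whether completeness holds with such functions. Finally, it would be interesting to find the corresponding theorem for the mixed CDNs of [21], whose graphs also have directed edges.
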